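# Turnpike theorems for finite Markov decision processes with time-varying discount factors

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suppose the reward in period $t$ of a finite Markov decision process (MDP) has weight $w_t>0$, where $w_t\to0$. Call a decision rule a turnpike if an optimal policy uses it in all late periods, with optimality in the overtaking sense when the weights are not summable. We prove that every time-homogeneous finite MDP has a turnpike if and only if no linear combination of finitely many shifts of $w$ changes sign infinitely often. The condition holds for hyperbolic discounting, and for expected present value under any distribution of the discount factor on $(0,1)$. When it holds and $w_{t+1}/w_t\to1$, the turnpikes are exactly the Blackwell optimal rules. A second theorem lets bounded rewards and transition probabilities vary as well. A turnpike then exists if no polynomial in the shifted data changes sign infinitely often, provided the limiting discount factor is below one or the limiting chains are unichain and aperiodic. We also draw consequences for rolling horizons and for planning with an uncertain discount rate.

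*Key words:* Markov decision processes; turnpike theorems; planning horizons; hyperbolic discounting; Blackwell optimality

## 1. Introduction.

Two facts make a finite MDP with a constant discount factor easy to use. One decision rule is optimal in every period, and a sufficiently long finite horizon problem finds such a rule. The second fact is the turnpike theorem of Shapiro (1968). Lewis and Paul (2019) studied the required horizon as a function of the discount factor, and showed that it can be unbounded near the points where the optimal rule changes.

Lewis and Paul close with the situation that motivates their work. Over a long project the discount rate is uncertain and may drift, and a planner wants a procedure that remains valid. Their theorems compare constant discount factors, so they do not reach this situation. Under a drifting rate, or under the expected present value for an uncertain rate, the weights on future rewards are not geometric. It is then unclear whether there is any stationary rule for a rolling horizon to find.

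Such a rule is known to take over eventually when the weights are a finite sum of geometric sequences (Feinberg and Shwartz 1994), or an infinite sum with decreasing ratios (Carmon and Shwartz 2009). Neither class contains hyperbolic discounting. For positive weights tending to zero, we show the following.

- Every time-homogeneous finite MDP has a turnpike if and only if no linear combination of shifts of the weights oscillates (Theorem 1). Propositions 1 and 2 identify the turnpikes.
- Bounded rewards and transition probabilities may vary too, provided no polynomial in the shifted data oscillates, and either the limiting discount factor is below one or the limiting chains are unichain and aperiodic (Theorem 2). Data given by formulas in powers, exponentials and logarithms of time satisfy the first proviso.
- For a given homogeneous MDP, a discount factor converging to $\beta\in(0,1)$ can destroy the turnpike exactly when $\beta$ is a break point or a degenerate point (Theorem 3).
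- For discount factors in $(0,1]$ bounded away from zero, every homogeneous finite MDP admits a fixed sufficient horizon if and only if the factors are eventually periodic (Theorem 4).

Theorems 1 and 2 are the main results. Neither assumes that the limiting problem has a unique optimal rule. Ties in the limit are the difficulty, since they may be broken by terms of arbitrarily small order.

Section 2 gives the model and reviews earlier work. Section 3 starts from an example and proves the four theorems. Section 4 treats an uncertain discount rate. Under additional assumptions, it bounds the number of periods in which a point estimate misleads and gives an exact algorithm. Section 5 concludes.

## 2. Background and Preliminaries.

The state space $\mathbb X$ has $S<\infty$ elements, and each action set $A(x)$ is finite. In period $t=0,1,\dots$ the rewards are $r_t(x,a)$, bounded in $t$, and the transition probabilities are $p_t(y|x,a)$. The MDP is **homogeneous** if these do not depend on $t$. A decision rule $f$ chooses an action in each state. It has reward vector $r_t(f)$ and transition matrix $P_t(f)$, and $f^\infty$ is the policy that always uses it.

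A **discount function** is a positive sequence $w_t\to0$. Its discount factors are $\alpha_t=w_{t+1}/w_t$. For a non-anticipating policy $\pi$ started in state $x$ in period $t$, let

$$J^\pi_{t,n}(x)=\mathbb E^\pi_{t,x}\sum_{s=t}^{n-1}w_s\,r_s(X_s,A_s).$$

**Definition 1.** A policy $\pi$ is **optimal from period $t$** if

$$\liminf_{n\to\infty}\big[J^\pi_{t,n}(x)-J^{\pi'}_{t,n}(x)\big]\ge0\quad\text{for all }x\text{ and }\pi'.$$

A sequence of decision rules is **optimal** if it is optimal from every period. A rule $f$ is a **turnpike** if some optimal policy uses $f$ in all sufficiently late periods.

For summable $w$, this is ordinary maximization of expected total weighted reward.

**Definition 2.** The **turnpike integer** $N_t$ is the least $N\geq 1$ with the following property. For all $n\ge N$, every optimal initial rule for the problem over periods $t,\dots,t+n-1$ begins a policy that is optimal from period $t$. If there is no such $N$, then $N_t=\infty$.

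For a homogeneous MDP and a constant factor $\alpha$, write $v^f_\alpha=(I-\alpha P(f))^{-1}r(f)$. The cost of deviating once from $f$ is the rational function

$$\Delta^f_{x,a}(\alpha)=v^f_\alpha(x)-r(x,a)-\alpha\sum_y p(y|x,a)v^f_\alpha(y)=\sum_{s\ge0}c_s\alpha^s. \tag{1}$$

Its coefficients $c_s$ are bounded. The set $F^\infty(\alpha)$ of optimal rules consists of those $f$ for which every $\Delta^f_{x,a}(\alpha)$ is nonnegative. Some rule belongs to $F^\infty(\alpha)$ for all $\alpha$ near one (Blackwell 1962), and such a rule is **Blackwell optimal**.

A point of $(0,1)$ is **regular** if $F^\infty$ is constant in a neighborhood of it. The other points are finite in number. They are the break points and degenerate points of Lewis and Paul (2019), called irregular points by Feinberg and He (2025).

Let $\tau$ denote the shift, $(\tau y)_t=y_{t+1}$.

**Definition 3.** A real sequence **oscillates** if it has infinitely many positive and infinitely many negative terms. A discount function $w$ is **linearly tame** if $\phi(\tau)w$ does not oscillate for any real polynomial $\phi$. A finite family of sequences is **tame** if no real polynomial in finitely many shifts of its members oscillates.

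**Remark 1.** A logarithmico-exponential function is a real function built from $t$ and constants by finitely many arithmetic operations, exponentials and logarithms. Each is eventually positive, eventually negative or eventually zero (Hardy 1910). The class is closed under shifts, so every finite family of such functions is tame.

**Lemma 1.** *Let $V$ be a vector space of sequences, closed under $\tau$, none of which oscillates. Every $y\in V$ is eventually monotone. Unless it is eventually zero, $y$ eventually has one strict sign, and its ratio $y_{t+1}/y_t$ has a limit in $[0,\infty]$. This limit is at most one if $y$ is bounded.*

**Proof.** Since $\tau y-y$ does not oscillate, $y$ is eventually monotone, which gives the claim about signs. If $\theta$ lay strictly between the lower and upper limits of the ratio, then $\tau y-\theta y$ would oscillate. A limit above one would make $y$ unbounded. ∎

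Vectors $h_t\in\mathbb R^{\mathbb X}$ are **relative values** for $f$ if $h_t\to0$ and, for some scalars $\gamma_t$,

$$h_t+\gamma_t\mathbf 1=w_tr_t(f)+P_t(f)h_{t+1}.$$

The associated **losses** are

$$D^f_t(x,a)=w_t\big[r_t(x,f(x))-r_t(x,a)\big]+\sum_y\big[p_t(y|x,f(x))-p_t(y|x,a)\big]h_{t+1}(y). \tag{2}$$

For a homogeneous MDP and summable $w$, we take $h_t=\sum_{s\geq0} w_{t+s}P(f)^sr(f)$. With the coefficients in (1), this gives

$$D^f_t(x,a)=\sum_{s\ge0}c_sw_{t+s}. \tag{3}$$

**Lemma 2.** *Suppose every decision rule has relative values.*

(a) *A rule is a turnpike if and only if all its losses are eventually nonnegative.*

(b) *If no loss of any rule oscillates, then a turnpike exists.*

**Proof.** Telescoping gives, for every policy $\pi$,

$$J^\pi_{t,n}(x)=h_t(x)+\sum_{s=t}^{n-1}\gamma_s-\mathbb E^\pi_{t,x}h_n(X_n)-\sum_{s=t}^{n-1}\mathbb E^\pi_{t,x}D^f_s(X_s,A_s). \tag{4}$$

The term involving $h_n$ tends to zero uniformly in $\pi$, and the last sum vanishes for $f^\infty$.

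If the losses are nonnegative from period $T$ on, then $f^\infty$ is optimal from each such period. Backward induction with terminal reward $h_T$ supplies the earlier rules. Conversely, if $D^f_t(x,a)<0$, a single deviation improves on $f^\infty$ from $(t,x)$. This proves (a).

For (b), suppose no rule is a turnpike. Each $f$ then has a loss $D^f(x,a)$ that is eventually nonpositive and infinitely often negative. Let $f'$ be $f$ with the action at $x$ changed to $a$. By (4), for large $t$,

$$\liminf_{n}\big[J^{(f')^\infty}_{t,n}-J^{f^\infty}_{t,n}\big]\ge0$$

in every state. The inequality is strict at $x$ for infinitely many $t$. Iterating $f\mapsto f'$ produces a cycle. The differences around the cycle add to zero, which contradicts these inequalities. ∎

### 2.1. Earlier work on non-constant discounting.

Feinberg and Shwartz (1994) maximize a finite sum of discounted criteria. They obtain an eventually stationary optimal policy whose tail solves a lexicographic problem. Carmon and Shwartz (2009) extend this to absolutely convergent sums $w_t=\sum_k b_k\beta_k^t$ with $1>\beta_1>\beta_2>\cdots>0$, and show that the conclusion can fail for other weights. Proposition 1 extends this lexicographic description.

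Federgruen and Schweitzer (1981) study MDPs with converging parameters. Example 1 below shows that convergence alone, even at a geometric rate, does not give a turnpike. Weitzman (1998) observed that, under an uncertain rate, the effective rate declines to its lowest possible value. Corollary 1 is a counterpart for exact optimal decisions.

Policy improvement with respect to eventual signs goes back to Blackwell (1962), and Hordijk et al. (1985) work in the ordered field of rational functions. Ordered fields of sequences were studied by Boshernitzan (1984). Our task is to show that losses, which are infinite sums, inherit eventual signs from finite combinations of the data.

## 3. Turnpike theory.

**Example 1.** Consider the first example of Lewis and Paul (2019), which has one decision state and a break point at $0.7$. Action $b$ costs $1$ now and an expected $1/2$ in every later period. Action $c$ costs $1/8$ now and an expected $7/8$ in every later period. Under summable weights, the saving from choosing $b$ in period $t$ is

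$$d_t=-\tfrac78w_t+\tfrac38\sum_{s\ge1}w_{t+s}.$$

| $w_t$ | $\lim\alpha_t$ | $d_t$ | Optimal action |
|---|---|---|---|
| $(0.7^t+0.5^t)/2$ | $0.7$ | $-0.5^t/4$ | always $c$ |
| $0.7^t+10^{-3}(-0.35)^t$ | $0.7$ | $-\frac{35}{36}10^{-3}(-0.35)^t$ | alternates forever |
| $2/[(t+1)(t+2)]$ | $1$ | $(3t-4)w_t/8$ | $b$ from period 2 on |

Table 1. Three discount functions for Example 1.

In the second row every $\alpha_t$ is within $0.002$ of $0.7$, yet there is no turnpike. The operator $\tau-0.7$ removes the leading term of $w$ and exposes an oscillation. In the third row the Blackwell optimal action takes over after finitely many periods. We now show that these observations describe the general case.

### 3.1. The discount functions that guarantee a turnpike.

In this subsection the MDP is homogeneous. By Lemma 1, a linearly tame discount function has a limiting factor $\beta=\lim\alpha_t\in[0,1]$.

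Suppose first that $\beta<1$, and put $y^0=w$. As long as $y^k$ is not eventually zero, let $\epsilon_k$ be its eventual sign and $\beta_k$ the limit of its ratio, and put

$$y^{k+1}=(\tau-\beta_k)y^k.$$

Then $y^{k+1}=o(y^k)$, so $\beta=\beta_0\ge\beta_1\ge\cdots$. We write $\Delta[\beta_0,\dots,\beta_k]$ for a divided difference, using derivatives at repeated nodes.

**Proposition 1.** *Let $w$ be linearly tame with $\beta<1$. Then a turnpike exists. A rule $f$ is a turnpike if and only if, for every $(x,a)$, the first nonzero term of*

$$\epsilon_k\,\Delta^f_{x,a}[\beta_0,\dots,\beta_k],\qquad k=0,1,\dots,$$

*is positive whenever there is one. Only $k\le S$ need be examined.*

**Proof.** Write $\Delta=\Delta^f_{x,a}=\phi/Q$, where $Q(\alpha)=\det(I-\alpha P(f))$ and $\deg\phi\le S$. The polynomial $Q$ has no zero in the open unit disc and is positive on $[0,1)$. Expand $1/Q=\sum_sq_s\alpha^s$ and put $y=\phi(\tau)w$. Since $w$ decays geometrically, (3) can be rearranged as

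$$D^f_t(x,a)=\sum_{s\ge0}q_sy_{t+s}.$$

If $y$ is eventually zero, so is the loss. Otherwise the ratio of $y$ has a limit $\theta$, and $\theta\le\beta$ because $y=O(w)$. Dominated convergence gives $D^f_t(x,a)/y_t\to1/Q(\theta)>0$. The loss therefore has the eventual sign of $y$, and Lemma 2 gives a turnpike.

By Newton's interpolation formula, eventually

$$y=\sum_{k\le S}\phi[\beta_0,\dots,\beta_k]\,y^k,$$

where terms with $y^k$ eventually zero are omitted. The first nonzero term dominates. Apply the product rule for divided differences to $\phi=\Delta Q$. It shows that the first nonzero divided differences of $\phi$ and $\Delta$ occur at the same $k$ and differ by the factor $Q(\beta_k)>0$. Lemma 2(a) completes the proof. ∎

When $\beta=1$ the weights may not be summable, and periodic and multichain behavior must be handled directly.

**Proposition 2.** *Let $w$ be linearly tame with $\beta=1$. Then the turnpikes are exactly the Blackwell optimal rules.*

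**Proof.** *Differences of $w$.* Put $u^k=(1-\tau)^kw$. We claim that each $u^k$ is eventually positive and has ratio tending to one. This holds for $k=0$. If it holds for $k$, then $u^k$ eventually decreases to zero, $u^{k+1}=o(u^k)$, and $u^k_t=\sum_{s\ge0}u^{k+1}_{t+s}$. By Lemma 1, $u^{k+1}$ is eventually positive. A ratio limit below one would give $u^k=O(u^{k+1})$, which is impossible. This proves the claim.

*Signs of the losses.* Fix a Blackwell optimal $f$, and write $P=P(f)$ and $r=r(f)$. Let $g$ be the Cesàro limit of $P^sr$. Then $Pg=g$, and $r-g$ lies in the range of $I-P$. Hence $P^sr-g$ has bounded partial sums. Summation by parts shows that

$$h_t=\sum_{s\ge0}w_{t+s}(P^sr-g)$$

converges and is $O(w_t)$. Define $D_t(x,a)$ by (2) with this $h$. Then $|D_t(x,a)|\le Cw_t$ for large $t$. Also put

$$\Gamma(x,a)=g(x)-\sum_yp(y|x,a)g(y)=\lim_{\alpha\uparrow1}(1-\alpha)\Delta^f_{x,a}(\alpha)\ge0.$$

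Suppose $\Gamma(x,a)=0$. Then (3) holds, so $D_t(x,a)=0$ if $\Delta=\Delta^f_{x,a}$ vanishes identically. Assume it does not. Since its coefficients are bounded, $\Delta$ has no poles in the open unit disc and at most simple poles on the unit circle. Since $\Gamma(x,a)=0$, it has no pole at $1$. By Blackwell optimality,

$$\Delta(\alpha)=\kappa(1-\alpha)^k+(1-\alpha)^{k+1}\widehat\Delta(\alpha),\qquad\kappa>0,$$

for some $k\ge0$, where $\widehat\Delta$ has the same poles as $\Delta$. By partial fractions, the coefficients $\hat c_s$ of $\widehat\Delta$ have bounded partial sums. A second summation by parts gives

$$D_t(x,a)=\kappa u^k_t+\sum_{s\ge0}\hat c_su^{k+1}_{t+s}=\kappa u^k_t+O(u^{k+1}_t),$$

which is eventually positive.

*Optimality.* Let $W_{t,n}=\sum_{s=t}^{n-1}w_s$. Telescoping the vectors $h_s+W_{s,n}g$ gives

$$J^\pi_{t,n}(x)=h_t(x)+W_{t,n}g(x)-\mathbb E^\pi_{t,x}h_n(X_n)-\sum_{s=t}^{n-1}\mathbb E^\pi_{t,x}\big[(D_s+W_{s+1,n}\Gamma)(X_s,A_s)\big]. \tag{5}$$

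Choose an integer $L$ with $L\Gamma(x,a)>2C$ whenever $\Gamma(x,a)>0$. Since $\alpha_s\to1$, we have $W_{s+1,n}\ge Lw_s/2$ for large $s$ and $n>s+L$. So there is $T$ such that, for $T\le s<n-L$, the quantity $(D_s+W_{s+1,n}\Gamma)(x,a)$ is zero if $\Delta^f_{x,a}\equiv0$. Otherwise it has a positive lower bound independent of $n$.

The last $L$ summands in (5) have a lower bound that tends to zero, uniformly in $\pi$. Thus $f^\infty$ is optimal from every period $t\ge T$, and any first action with $\Delta^f_{x,a}\not\equiv0$ is strictly worse. A turnpike must therefore have the same value as $f$ at every constant factor, so it is Blackwell optimal.

It remains to choose the rules before $T$. From period $T$, no policy earns more than $h_T+W_{T,n}g+o(1)$, and $f^\infty$ earns this amount. Consider the $T$-period problem with terminal reward $h_T+Wg$. There are finitely many sequences of rules, and their returns are affine in $W$. Each sequence is therefore optimal, from all periods and states, on a possibly empty interval of values of $W$. These intervals cover the line and $W_{T,n}$ increases with $n$, so one sequence is optimal for all large $n$. Following it by $f^\infty$ gives an optimal policy. ∎

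**Theorem 1.** *For a discount function $w$, the following are equivalent.*

(a) *Every homogeneous finite MDP has a turnpike.*

(b) *Every homogeneous deterministic finite MDP with exactly two decision rules has a turnpike.*

(c) *The function $w$ is linearly tame.*

**Proof.** Propositions 1 and 2 show that (c) implies (a), and (a) clearly implies (b).

Assume (b), and let $\phi(\alpha)=\sum_{s=0}^db_s\alpha^s$. Take one state with two actions. The first starts a path that pays $b_0,\dots,b_d$ and ends in an absorbing state with zero reward. The second pays zero and enters that state directly. From period $t$ their returns are $(\phi(\tau)w)_t$ and $0$. One action is optimal for all large $t$, so $\phi(\tau)w$ does not oscillate. ∎

**Corollary 1.** *Every homogeneous finite MDP has a turnpike under each of the following discount functions.*

(a) *Any logarithmico-exponential discount function. For $w_t=(1+\kappa t)^{-\nu}$ with $\kappa,\nu>0$, the turnpikes are the Blackwell optimal rules.*

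(b) *The function $w_t=\int\alpha^t\mu(d\alpha)$, for any probability measure $\mu$ on $(0,1)$. Suppose $\mu$ has no atom at the supremum $\beta$ of its support. Then the turnpikes are the rules that are optimal throughout some interval $(\beta-\epsilon,\beta)$.*

**Proof.** Part (a) follows from Remark 1, Theorem 1 and Proposition 2.

For (b), note that $(\phi(\tau)w)_t=\int\alpha^t\phi\,d\mu$. If the measure $|\phi|\mu$ is nonzero, let $\theta$ be the supremum of its support. The polynomial $\phi$ does not change sign on some $[\theta-\epsilon,\theta]$. This interval contributes at least a constant times $(\theta-\epsilon/2)^t$ in absolute value, and the rest contributes $O((\theta-\epsilon)^t)$. Hence $w$ is linearly tame. Also $\alpha_t\to\beta$, because $w_t^{1/t}\to\beta$.

If $\beta=1$, apply Proposition 2. If $\beta<1$ is not an atom, the same estimate shows that $D^f_t(x,a)=\int\alpha^t\Delta^f_{x,a}\,d\mu$ eventually has the sign of $\Delta^f_{x,a}$ just below $\beta$. Now apply Lemma 2(a). ∎

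**Remark 2.** The sums of Carmon and Shwartz are linearly tame, because the first nonzero term of $\sum_kb_k\phi(\beta_k)\beta_k^t$ dominates. On the other hand, a declining discount rate is not enough. For

$$w_t=(t+1)^{-2}+(-1)^t(t+2)^{-10},$$

the factors $\alpha_t$ eventually increase to one, but $(1-\tau)^9w$ oscillates.

### 3.2. Turnpikes when all the data vary.

The proof of Proposition 1 fails for varying transition probabilities, because the shift no longer commutes with the transition matrix. We replace the determinant by an elimination that keeps track of orders of magnitude.

Fix a tame family, and identify sequences that agree eventually. The real constants and all forward and backward shifts of the family generate an algebra. By Lemma 1, each nonzero element eventually has a strict sign. Quotients of elements therefore form an ordered field $\mathbb K$ of sequences, closed under $\tau$ and $\tau^{-1}$.

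Comparison with constants shows that every element of $\mathbb K$ has a limit in $[-\infty,\infty]$. Let $\mathcal O$ be the ring of bounded elements. By Lemma 1, the ratio $\tau m/m$ has a limit in $[0,1]$ for every nonzero $m\in\mathcal O$.

We also use a standard fact about the recursion $z_t=c_t+B_tz_{t+1}$. Suppose $B_t\to B_\infty$, the spectral radius of $B_\infty$ is below one, and $c_t$ is bounded. Then there is exactly one bounded solution. If $c_t\to c_\infty$, that solution tends to $(I-B_\infty)^{-1}c_\infty$. Both statements follow by iteration in a norm for which $\|B_t\|\le\lambda<1$ eventually.

**Lemma 3.** *Let $B\in\mathcal O^{d\times d}$ have a limit with spectral radius below one. Let $c\in\mathcal O^d$, and let $z$ be the bounded solution of*

$$z=c+B\,\tau z. \tag{6}$$

*For all $k\in\mathbb K$ and $\ell\in\mathbb K^d$, the sequence $k+\ell\cdot z$ is either eventually zero or asymptotic to a nonzero element of $\mathbb K$. In particular, it does not oscillate.*

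**Proof.** In this proof subscripts denote coordinates. Call a substitution $z\mapsto Gz+e$ admissible if $G$, $G^{-1}$ and $e$ have entries in $\mathcal O$. It replaces $B$ by $GB(\tau G)^{-1}$, whose limit is similar to that of $B$. So it preserves the hypotheses.

The case $\ell=0$ is trivial. Otherwise divide $k$ and $\ell$ by an entry of $\ell$ with largest absolute value. If $k$ is now unbounded, then $k+\ell\cdot z\sim k$. If it is bounded, an admissible substitution makes $k+\ell\cdot z$ the first coordinate. It therefore suffices to treat $z_1$.

*Elimination.* Suppose the first $i-1$ equations of (6) have the form

$$z_j=\sum_{l\le j}b_{jl}\,\tau z_l+\varepsilon_j\,\tau z_{j+1},\qquad 0\ne\varepsilon_j\in\mathcal O,\quad j<i. \tag{7}$$

This holds vacuously for $i=1$. Write equation $i$ as

$$z_i=\sum_{l\le i}b_{il}\,\tau z_l+\xi,\qquad \xi=c_i+\sum_{l>i}b_{il}\,\tau z_l. \tag{8}$$

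Permute the coordinates after $i$ so that $\varepsilon=b_{i,i+1}$ has largest absolute value among the $b_{il}$ with $l>i$. If $i=d$, put $\varepsilon=0$.

If $\varepsilon\ne0$ and $c_i/\varepsilon$ is bounded, replace $z_{i+1}$ by $\tau^{-1}(\xi/\varepsilon)$. This substitution is admissible. It leaves $z_1,\dots,z_i$ and (7) unchanged and puts equation $i$ in the form (7), so we continue with $i+1$.

The process stops at some $i\le d$. At that point either $\varepsilon=c_i=0$, or $c_i\ne0$ and $\varepsilon=o(c_i)$. In the first case $\xi=0$. In the second case $\xi\sim c_i$, since $z$ is bounded. In both cases $b_{il}\to0$ for all $l>i$.

The limit of $B$ is thus block triangular. Its leading $i\times i$ block therefore has spectral radius below one. Denote the corresponding block of $B$ by $B'$. If $\xi=0$, uniqueness of the bounded solution of (7) and (8) gives $z_1=0$.

*Rescaling.* Suppose $\xi\sim c_i\ne0$. Define nonzero elements of $\mathcal O$ by

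$$m_i=c_i,\qquad m_j=\varepsilon_j\,\tau m_{j+1}\quad(j<i).$$

Put $M=\operatorname{diag}(m_1,\dots,m_i)$ and $C=M^{-1}B'\,\tau M$, so that $C_{jl}=b_{jl}\,\tau m_l/m_j$. Then $C_{j,j+1}=1$, and the entries farther to the right vanish. For $l\le j$ we have $\tau m_l=O(m_l)=O(m_j)$. Hence $C$ has entries in $\mathcal O$ and has a limit $C_\infty$.

In each late period $C$ is similar to $B'\Theta$, where $\Theta=\operatorname{diag}(\tau m_j/m_j)$. So $C_\infty$ has the characteristic polynomial of $B'_\infty\Theta_\infty$. The diagonal entries $\theta_j$ of $\Theta_\infty$ lie in $[0,1]$, and $\theta_j=\theta_{j+1}$ whenever $\lim\varepsilon_j\ne0$.

Cut the index set after each $j$ with $\lim\varepsilon_j=0$. For this partition $B'_\infty$ is block lower triangular, and $\Theta_\infty$ is a scalar in $[0,1]$ on each block. It follows that $C_\infty$ has spectral radius below one.

Let $\mathbf e_i$ be the last unit vector of $\mathbb R^i$, and let $\zeta$ be the bounded solution of

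$$\zeta=(\xi/m_i)\mathbf e_i+C\,\tau\zeta.$$

Then $M\zeta$ is a bounded solution of (7) and (8), with $\xi$ regarded as a given sequence. By uniqueness it equals $(z_1,\dots,z_i)$. Moreover, $\zeta\to(I-C_\infty)^{-1}\mathbf e_i$.

Deleting the last row and first column of $I-C_\infty$ leaves a triangular matrix with diagonal entries $-1$. Cramer's rule now gives

$$z_1\sim\frac{m_1}{\det(I-C_\infty)}. \tag{9}$$

The determinant is positive because the spectral radius is below one. ∎

**Theorem 2.** *Suppose the sequences $\alpha_t$, $r_t(x,a)$ and $p_t(y|x,a)$ form a tame family, with bounded rewards and $w_t\to0$. Assume that at least one of the following holds:*

(i) $\lim\alpha_t<1$;

(ii) *for every $f$, the matrix $\lim P_t(f)$ has a single recurrent class, which is aperiodic.*

*Then the MDP has a turnpike.*

*Conversely, let $u$ be a finite family of $[0,1]$-valued sequences that is not tame. Then some finite MDP with discount factor $1/2$, time-independent rewards, and transition probabilities that are polynomials in $u_t$ has no turnpike.*

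**Proof.** All the data converge, and $\lim\alpha_t\le1$ because $w_t\to0$. Fix $f$. Identify $\mathbb R^S/\mathbb R\mathbf 1$ with $\mathbb R^{S-1}$ by subtracting the last coordinate from the others. Let $c_t$ be the image of $r_t(f)$, and let $B_t$ be the map induced by $\alpha_tP_t(f)$. Their entries lie in $\mathcal O$. Under either (i) or (ii), $B_\infty$ has spectral radius below one.

Let $z$ be the bounded solution of (6). Then $h_t=w_t(z_t,0)$ are relative values for $f$. By (2), each sequence $D^f_t(x,a)/w_t$ has the form $k+\ell\cdot\tau z$ with coefficients in $\mathbb K$. Lemma 3, applied after a backward shift, shows that it does not oscillate. Lemma 2(b) gives a turnpike.

For the converse, take an oscillating polynomial in the shifts of $u$, and write it as

$$\Phi_t=\sum_{j=1}^Hb_j\prod_{s=0}^d\psi_{js}(u_{t+s}),$$

where the $\psi_{js}$ are monomials. Take one decision state with two actions. The first leads to an absorbing state with zero reward. The second selects one of $H$ paths uniformly. At step $s$ of path $j$, the process advances with probability $\psi_{js}$, evaluated at the current value of $u$, and is absorbed otherwise. The only reward on the path is $b_j$, paid once at its end. From period $t-1$ the second action returns a positive multiple of $\Phi_t$, so neither action is eventually optimal. ∎

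**Remark 3.** The proof is constructive. Suppose the data are rational functions of $t$ with rational coefficients. Then the elimination uses only shifts, arithmetic and comparisons in $\mathbb Q(t)$. Formula (9) gives the eventual sign of every nonzero loss, so the turnpikes can be computed.

### 3.3. Break points and rolling horizons.

We return to homogeneous MDPs. For constant discount factors, Lewis and Paul found that turnpike integers can stay bounded near some exceptional break points. For the existence of a turnpike under varying factors, there are no exceptions.

**Theorem 3.** *For a homogeneous finite MDP and $\beta\in(0,1)$, the following are equivalent.*

(a) *The point $\beta$ is regular.*

(b) *There are a neighborhood $I\subset(0,1)$ of $\beta$, a rule $f$ and an integer $N$ with this property: whenever all $\alpha_t$ lie in $I$, the policy $f^\infty$ is optimal and $N_t\le N$ for all $t$.*

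(c) *A turnpike exists under every discount function with $\alpha_t\to\beta$.*

**Proof.** Assume (a), and take $f\in F^\infty(\beta)$. Each $\Delta^f_{x,a}$ is either positive at $\beta$ or zero near $\beta$. In the latter case all its coefficients vanish. By (3), there are $\delta>0$ and a small closed interval $I$ around $\beta$ such that each $D^f_t(x,a)/w_t$ is either zero or at least $\delta$ whenever the factors lie in $I$. Thus $f^\infty$ is optimal.

Truncation after $n$ periods changes the value of each action, divided by $w_t$, by $O((\max I)^n)$. This is uniformly below $\delta/2$ for large $n$, which proves (b). Applying (b) to a tail of the sequence and using Lemma 2(a) gives (c).

Now suppose $\beta$ is not regular. For every $f$, some $\Delta=\Delta^f_{x,a}$ satisfies $\Delta(\beta)\le0$ and $\Delta\not\equiv0$. Otherwise $f$ would be optimal near $\beta$, with a constant set of optimal actions.

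If $\Delta(\beta)<0$, the constant sequence $\beta$ makes $\sum_sc_sw_s/w_0$ negative. If $\Delta(\beta)=0$, let $c_j$ be its first nonzero coefficient, and change only $\alpha_j$ to $\beta(1+\eta)$. The sum becomes $-\eta c_j\beta^j$, which is negative for arbitrarily small $\eta$ of the appropriate sign.

In either case a long enough initial block of factors keeps the sum negative for every continuation in a fixed small neighborhood of $\beta$. Concatenate such blocks, with perturbations tending to zero, so that each $f$ is treated infinitely often. Then $\alpha_t\to\beta$, and by Lemma 2(a) no rule is a turnpike. ∎

The next result is a converse to Shapiro's theorem.

**Theorem 4.** *Let $w$ be a discount function with $\inf_t\alpha_t>0$ and $\alpha_t\le1$ for all $t$. Then $\sup_tN_t<\infty$ in every homogeneous finite MDP if and only if $(\alpha_t)$ is eventually periodic. If it is not, the supremum is infinite in an MDP with three states.*

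**Proof.** Suppose $(\alpha_t)$ is eventually periodic. Since $w_t\to0$, the weights are summable. Finite horizon action values converge, so each $N_t$ is finite. Also $N_t$ depends only on the tail $(\alpha_{t+s})_{s\ge0}$, and there are finitely many distinct tails.

Otherwise all tails are distinct. Choose $t_i\to\infty$ such that $w_{t_i+s}/w_{t_i}\to\omega_s$ for every $s$, with none of these normalized tails equal to $\omega$. The sequence $\omega$ is positive and nonincreasing. Put

$$\Psi_i(\lambda)=\sum_{s\ge0}\frac{w_{t_i+s}}{w_{t_i}}\lambda^s,\qquad\Psi(\lambda)=\sum_{s\ge0}\omega_s\lambda^s.$$

Each $\Psi_i-\Psi$ is a nonzero analytic function on the unit disc. So some $\lambda\in(-1,0)$ satisfies $\Psi_i(\lambda)\ne\Psi(\lambda)$ for all $i$.

Take states $0$, $1$ and $-1$. State $j=\pm1$ pays $j$, stays at $j$ with probability $(1+\lambda)/2$, and otherwise moves to $-j$. In state $0$, one action has the reward and transitions of state $1$. The other pays $\Psi(\lambda)$ and moves to $\pm1$ with equal probabilities.

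Over $n$ periods from $t_i$, the advantage of the first action, divided by $w_{t_i}$, is

$$\sum_{s<n}\frac{w_{t_i+s}}{w_{t_i}}\lambda^s-\Psi(\lambda).$$

For $n=\infty$ it is nonzero, so the optimal action is unique. For fixed $n$, it tends as $i\to\infty$ to $-\sum_{s\ge n}\omega_s\lambda^s$, which has strict sign $(-1)^{n+1}$. Thus, for large $i$, horizons $n$ and $n+1$ select different actions. One of them is wrong, so $N_{t_i}>n$. ∎

## 4. An uncertain discount rate: practical implications.

Let the MDP be homogeneous. Suppose the discount factor is constant but unobserved, with distribution $\mu$ on $(0,1)$, and the planner maximizes expected present value. Then $w_t=\int\alpha^t d\mu$. The problem from period $t$ is the problem for the distribution $\mu_t(d\alpha)\propto\alpha^t\mu(d\alpha)$, whose mean is $\alpha_t$.

Lewis and Paul compare two procedures. One uses a point estimate of the rate. The other uses the largest turnpike integer among finitely many candidate rates.

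For the present objective, the second procedure carries no guarantee. Fix any finite support with at least two points. The Cauchy–Schwarz inequality shows that $\alpha_t$ is strictly increasing. Theorem 4 then gives a three-state MDP whose turnpike integers are unbounded over the distributions $\mu_t$, all of which have that support.

The first procedure does have a guarantee if the estimate is updated to $\alpha_t$ and the uncertainty is log-concave. The bound is uniform even across break points.

**Theorem 5.** *Let $I\subset(0,1)$ be a compact interval. Suppose each $\Delta^f_{x,a}$ is identically zero or has only simple zeros in $I$. There is a constant $K$, depending only on the MDP and $I$, with the following property. If $\mu$ is supported in $I$ and the rate $-\log\alpha$ has a log-concave density, then in all but at most $K$ periods every optimal rule belongs to $F^\infty(\alpha_t)$.*

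For fixed transitions, the assumption on zeros holds for almost every reward function. Indeed, for $a\ne f(x)$, it only requires $r(x,a)$ to avoid the finitely many critical values of a rational function that does not involve $r(x,a)$.

**Proof.** Let $Z$ consist of the endpoints of $I$ and the zeros in $I$ of the nonzero functions $\Delta^f_{x,a}$. Each of these functions satisfies $|\Delta(\alpha)|\ge\delta\operatorname{dist}(\alpha,Z)$ on $I$, for a common $\delta>0$.

For real $t\ge0$, let $m(t)$ and $\sigma(t)^2$ be the mean and variance of the rate under $\mu_t$. Then $m'=-\sigma^2$, and $(\sigma^2)'$ is minus the third central moment. The density of the rate remains log-concave under $\mu_t$. Its absolute third central moment is therefore at most $L\sigma^3$, for an absolute constant $L$ (Lovász and Vempala 2007, Theorem 5.22). Hence $u=1/\sigma$ is $L$-Lipschitz. With $u_*=\min\{u(t),u(t+n)\}$, we get

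$$m(t)-m(t+n)\ge\int_0^n\frac{ds}{(u_*+Ls)^2}=\frac{n}{u_*(u_*+Ln)}. \tag{10}$$

Jensen's inequality gives $w_{t+s}/w_t\ge\alpha_t^s$. Since $\alpha$ is a 1-Lipschitz function of the rate, Taylor's formula gives

$$\sum_{s\ge0}\Big|\frac{w_{t+s}}{w_t}-\alpha_t^s\Big|=\int\frac{d\mu_t}{1-\alpha}-\frac1{1-\alpha_t}\le\frac{\sigma(t)^2}{(1-\max I)^3}.$$

So each action value in period $t$, divided by $w_t$, is within $O(\sigma(t)^2)$ of its value at the constant factor $\alpha_t$.

Call $t$ exceptional if some optimal rule is outside $F^\infty(\alpha_t)$. In such a period $\operatorname{dist}(\alpha_t,Z)=O(\sigma(t)^2)$. Also $|\alpha_t-e^{-m(t)}|\le\sigma(t)^2/2$. Therefore

$$|m(t)+\log z|\le C\sigma(t)^2\quad\text{for some }z\in Z, \tag{11}$$

where $C$ depends only on the MDP and $I$.

Put $U=4CL$. By (10), each period with $u(t)<U$ lowers $m$ by at least $1/[U(U+L)]$. Since $m$ decreases within the fixed interval $-\log I$, the number of these periods is bounded.

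Finally, suppose $t$ and $t+n$ satisfy (11) with the same $z$, and $u_*\ge U$. Then (10) gives

$$nu_*\le2C(u_*+Ln)\le2Cu_*+nu_*/2,$$

so $n\le4C$. This leaves at most $(4C+1)|Z|$ further exceptional periods. ∎

Some restriction on $\mu$ is needed. Let two actions differ in value by $(0.7-\alpha)(\alpha-0.6)$, as in the proof of Theorem 1, and let $\mu$ have support $\{0.5,0.7\}$. The difference is positive at $\alpha_t$ for all large $t$, but its mean under $\mu_t$ is always negative.

For many continuous distributions the whole optimal policy can be found exactly. The obstacle is that values may be transcendental, so numerical approximation alone cannot detect a tie. We use the following result of Baker (1975, Theorem 3.1). Given algebraic numbers $b_j$, nonzero algebraic numbers $a_j$ and determinations of the logarithms, one can compute $\eta>0$ such that $b_0+\sum_jb_j\log a_j$ is either zero or larger than $\eta$ in absolute value.

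**Theorem 6.** *Suppose the homogeneous MDP has rational data. Suppose the discount factor is $Y^q$, where $q$ is a positive integer and $Y$ has a piecewise polynomial density on $(0,1)$ with rational coefficients and breakpoints. Then a finite algorithm computes an optimal, eventually stationary policy. In particular, this holds for $w_t=1/(1+\kappa t)$ with rational $\kappa>0$.*

**Proof.** Consider two eventually stationary sequences of rules, started at $(t,x)$. Their expected rewards differ by a constant plus a sequence with bounded partial sums. Monotone convergence for the first part and bounded convergence for the second give

$$\lim_n\big[J^\pi_{t,n}(x)-J^{\pi'}_{t,n}(x)\big]=\int\alpha^tR(\alpha)\,\mu(d\alpha)\in[-\infty,\infty]. \tag{12}$$

Here $R$ is the difference of their values at a constant factor. It is a computable rational function over $\mathbb Q$ with no pole in $[0,1)$.

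Substitute $\alpha=y^q$ and use partial fractions. Either the integral diverges at $1$, with a computable sign, or it has the form in Baker's theorem. Its sign is therefore decidable. Given an eventually stationary policy that is optimal from $t+1$, we can thus compare all first actions and extend it to one that is optimal from $t$.

It remains to find a starting period for this backward induction. Let $\beta$ be the supremum of the support of $\mu$. By isolating roots, find a rule $f$ and a rational $\theta\in(0,\beta)$ such that every nonzero $\Delta^f_{x,a}$ is positive on $[\theta,\beta)$. By Corollary 1, $f$ is a turnpike.

Choose a rational interval $[\theta_1,\theta_2]\subset(\theta,\beta)$ of positive probability. Compute positive rationals $\delta$ and $H$ such that each nonzero $\Delta=\Delta^f_{x,a}$ satisfies $\int_{\theta_1}^{\theta_2}\Delta\,d\mu\ge\delta$, and $|\Delta|\le H$ on $[0,\theta]$. Choose $T$ with $\delta\theta_1^T\ge H\theta^T$. Then $\int\alpha^t\Delta\,d\mu\ge0$ for all $t\ge T$. Backward induction from any sufficiently late period, using (12), shows that $f^\infty$ is optimal from every $t\ge T$. Another $T$ steps give the policy.

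For the last assertion, write $\kappa=q/j$ with positive integers $q$ and $j$, and give $Y$ the density $jy^{j-1}$. ∎

## 5. Discussion and Conclusion.

A constant discount factor provides both a stationary optimal rule and a fixed horizon that finds it. These two properties separate once the factor varies. The first survives, after a finite initial phase, under exactly the linearly tame discount functions, including every distribution of the discount factor on $(0,1)$. Under the assumptions of Theorem 4, the second is guaranteed only by eventually periodic factors.

The results have two limits. First, the weights are fixed at time zero and the planner commits to them. We do not study equilibria among successive planners who each restart the discount function. Second, Theorem 2 does not cover the case in which $\alpha_t\to1$, other data vary, and some limiting chain is periodic or has several recurrent classes. Lemma 3 needs a contraction that is absent there. Proposition 2 shows that a turnpike exists in that case when only the discount factor varies. Whether one exists for all tame data remains open.

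## References

Baker, A. 1975. *Transcendental Number Theory*. Cambridge University Press.

Blackwell, D. 1962. Discrete dynamic programming. *Annals of Mathematical Statistics* **33** 719–726.

Boshernitzan, M. 1984. Discrete "orders of infinity". *American Journal of Mathematics* **106** 1147–1198.

Carmon, Y., A. Shwartz. 2009. Markov decision processes with exponentially representable discounting. *Operations Research Letters* **37** 51–55.

Federgruen, A., P. J. Schweitzer. 1981. Nonstationary Markov decision problems with converging parameters. *Journal of Optimization Theory and Applications* **34** 207–241.

Feinberg, E. A., G. He. 2025. Properties of turnpike functions for discounted finite MDPs. arXiv:2502.05375.

Feinberg, E. A., A. Shwartz. 1994. Markov decision models with weighted discounted criteria. *Mathematics of Operations Research* **19** 152–168.

Hardy, G. H. 1910. *Orders of Infinity*. Cambridge University Press.

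Hordijk, A., R. Dekker, L. C. M. Kallenberg. 1985. Sensitivity-analysis in discounted Markovian decision problems. *OR Spektrum* **7** 143–151.

Lewis, M. E., A. Paul. 2019. Uniform turnpike theorems for finite Markov decision processes. *Mathematics of Operations Research* **44** 1145–1160.

Lovász, L., S. Vempala. 2007. The geometry of logconcave functions and sampling algorithms. *Random Structures & Algorithms* **30** 307–358.

Shapiro, J. F. 1968. Turnpike planning horizons for a Markovian decision model. *Management Science* **14** 292–300.

Weitzman, M. L. 1998. Why the far-distant future should be discounted at its lowest possible rate. *Journal of Environmental Economics and Management* **36** 201–208.
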